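\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assA}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}

\title{A Sharp Threshold for Truthful Reporting in Regression with a Mismeasured Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nonparametric regression whose outcome is observed only through a single report. The regressors are continuously distributed, the regression function is twice continuously differentiable, and the additive error is independent of the regressors and has an unknown distribution. The report may depend on the true outcome in any way, but not directly on the regressors. We show that the regression function is identified up to an additive constant if, at every value of the true outcome, the probability of a truthful report is at least some $p>\pi/(\pi+2)\approx0.611$. No monotonicity, separability, completeness or large support condition is used. The constant is sharp: for every smaller $p$ there are error distributions under which not even the sign of an effect is identified. The threshold falls to $1/2$ for error densities that are analytic in the $L^1$ sense. It falls to zero if the error is bounded and has a density and the false reports are noisy or rounded. We give a sieve estimator that is consistent for compact parameter sets, and show that with normal errors no estimator converges uniformly faster than $1/\log n$.
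\end{abstract}

\begin{center}
nonclassical measurement error, nonparametric identification, corrupted data, moment inequalities.
\end{center}

\section{Introduction}

Survey data on earnings, expenditures or beliefs mix correct answers with incorrect ones, and the incorrect answers often depend on the value that should have been reported. When such a variable is the outcome of a regression, the fitted curve confounds the effect of the regressors with the way people respond. The researcher seldom knows which answers are correct or how the others came about.

We work with the model
\begin{equation}\label{model}
Y^*=g(Z)+U,
\end{equation}
in which the regressors $Z$ and a report $Y$ of the outcome $Y^*$ are observed. \citet{BM} assume that $U$ is independent of $Z$ and that $\Ex[Y|Y^*,Z]$ is a monotone function of $Y^*$ alone, in both cases given control variables. They show that $g$ is then identified up to a strictly increasing transformation. This determines the sign of an effect, but not its size or whether $g$ is concave. To go further, they require $g$ to be additively separable and the measurement error to leave the conditional mean unchanged at two points. The question remains whether a property of the reports alone can identify a general regression function in the units of the outcome.

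We answer this question for the most basic such property, a lower bound $p$ on the probability that a report is correct. We assume that $U$ is independent of $Z$, that $Y$ is independent of $Z$ given $Y^*$, that $Z$ is continuously distributed on a connected open set, and that $g$ is twice continuously differentiable. The distribution of $U$ and the false reports are otherwise unrestricted. Our main result is that $g$ is identified up to an additive constant if
\begin{equation}\label{pstar}
p>p^*:=\frac{\pi}{\pi+2}=0.6110\ldots,
\end{equation}
and that this conclusion fails for every $p<p^*$. A simple majority of truthful reports is therefore not enough. Below $p^*$ we construct observationally equivalent models in which all effects have opposite signs. Above $p^*$ a single regressor that varies over an arbitrarily short interval suffices. Rounded and missing answers need not be counted against the threshold, provided that the probability of an unrounded answer is bounded away from zero and uniformly continuous in the true outcome.

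Restrictions on the model lower the threshold. It equals $1/2$ for a class of analytic error densities that contains the normal, logistic and Student densities. If the error is bounded and has a density, and false reports are noisy or rounded, any positive share of truthful reports is enough. If all derivatives of the error density are integrable, the majority need not even tell the truth: $g$ is identified up to location and scale when it reports an unknown strictly monotone function of $Y^*$.

The identification argument produces moment inequalities in which the reporting mechanism does not appear. We use them to define a sieve estimator and prove consistency for compact parameter sets. The estimation problem can be severely ill-posed. In a linear model with normal errors, the possibility of any fixed share of false reports rules out uniform rates faster than $1/\log n$.

\paragraph{Literature}
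A lower bound on the probability of a correct report is the starting point of \citet{HM95}, who derive sharp bounds for contaminated and corrupted data. \citet{Molinari} treats misclassified discrete variables, and \citet{Wuthrich} bounds the coefficients of linear predictors with a mismeasured outcome. These papers obtain partial identification. We obtain point identification of effects by combining the same kind of bound with the exclusion restriction and the independent error in \eqref{model}.

Validation studies find a point mass at zero in the distribution of reporting errors; see \citet{Bollinger}. \citet{AnHu} show that such a point mass makes the recovery of a latent distribution, for a given error mechanism, a well-posed problem. Our extension to noisy misreporting uses their observation that the reporting operator is then of Fredholm type. In our setting that operator is unknown.

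\citet{AH99} and \citet{BM} reduce mismeasured outcomes to the generalized regression model of \citet{Han} and \citet{CS}. There the shape of $g$ is recovered from a linear or additive structure, as in \citet{HMa}. \citet{HLLP} and \citet{Su} study quantile regression with an additive error in the outcome. \citet{HS} allow for general nonclassical error, but need a further measurement or instrument together with completeness. Outcome-dependent nonresponse is analyzed under completeness by \citet{DH} and \citet{BMS}, and outcome-dependent selection in additive noise models by \citet{Zhang}.

In robust statistics, \citet{DGKPX} estimate a linear regression with contaminated responses consistently by exploiting observations with large covariates. \citet{Ma} obtain consistency in normal linear regression when some responses are missing not at random. Neither paper covers a nonparametric $g$ on a bounded domain with an unknown error distribution. One step of our proof, Lemma \ref{lem:contract}, is a variant of an argument of \citet{Ishikawa}, who shows that the boundedness of a composition operator on a space of smooth functions restricts the fixed points of the underlying map. We are not aware of an earlier sharp threshold for point identification in this model.

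Section \ref{sec:id} states the assumptions and the identification results. Section \ref{sec:est} treats estimation, and Section \ref{sec:concl} concludes. Appendix \ref{app:ext} contains the extension to noisy misreporting, and Appendix \ref{app:proofs} contains all proofs.

\section{Model Setup and Identification}\label{sec:id}

The outcome $Y^*$ in \eqref{model} is scalar and $Z$ takes values in $\R^d$. We omit control variables. If there are any, the assumptions and identification results can be read conditionally on them.

\begin{assA}[Exclusion Restriction]\label{A:excl}
There is a Markov kernel $K$ on $\R$ such that the conditional distribution of $Y$ given $(Y^*,Z)=(s,z)$ is $K(\cdot|s)$.
\end{assA}

Assumption \ref{A:excl} is the distributional version of the mean restriction of \citet{BM}, and it is stronger than theirs. On the other hand, we do not require $\Ex[Y|Y^*]$ to be monotone or even to exist.

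\begin{assA}[Exogeneity]\label{A:exo}
The error $U$ is independent of $Z$.
\end{assA}

We write $F$ for the distribution of $U$. It may have atoms or a singular part, and its characteristic function may have zeros. If $U$ has a mean, then $g$ equals $\Ex[Y^*|Z=\cdot\,]$ up to a constant.

\begin{assA}[Continuous Regressors]\label{A:reg}
The vector $Z$ takes values in a connected open set $\cZ$, on which it has a positive Lebesgue density. The function $g$ is continuous on $\cZ$.
\end{assA}

The set $\cZ$ may be bounded, so that identification at infinity is not available.

\begin{assA}[Truthful Reporting]\label{A:truth}
For a given $p\in(0,1]$, there are a countable set $\cC$, a constant $q_0>0$ and a uniformly continuous function $q:\R\to[q_0,1]$ such that
\[
K(\{s\}|s)\ge p\,q(s)\quad\text{and}\quad K(\R\setminus\cC|s)\le q(s)\qquad\text{for all }s\in\R .
\]
\end{assA}

In the leading case, $q=1$ and $\cC$ is empty, and Assumption \ref{A:truth} says that $\PP(Y=Y^*|Y^*)\ge p$. In general $\cC$ collects round numbers and codes for missing values. Neither $q$ nor $\cC$ has to be known.

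We use the following notation. The total variation norm of a complex measure is $\|\cdot\|$, and absolutely continuous measures are identified with their densities. Translation by $t$ is $\tau_t$, and $F_t=\tau_tF$. The image of a measure $\nu$ under a map $\psi$ is $\psi_\#\nu$, and $Ku=\int K(\cdot|s)\,u(ds)$. Under Assumptions \ref{A:excl} and \ref{A:exo}, the distribution of $Y$ given $Z=z$ is $KF_{g(z)}$. Two structures $(g,F,K)$ and $(\tilde g,\tilde F,\tilde K)$ are \emph{observationally equivalent} if
\begin{equation}\label{equiv}
KF_{g(z)}=\tilde K\tilde F_{\tilde g(z)}\qquad\text{for almost all }z\in\cZ .
\end{equation}

\begin{theo}\label{thm:main}
Let $p^*=\pi/(\pi+2)$.
\begin{enumerate}
\item[(i)] Let two observationally equivalent structures satisfy Assumptions \ref{A:excl}--\ref{A:truth} with $p>p^*$, and let $g$ and $\tilde g$ be twice continuously differentiable. Then $g-\tilde g$ is constant.
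\item[(ii)] Let $0<p<p^*$, let $g$ be bounded, and let $c$ be any irrational number. There are distributions $F,\tilde F$ with infinitely differentiable densities and finite variances, and kernels with $K(\{s\}|s)\ge p$ and $\tilde K(\{s\}|s)\ge p$ for all $s$, such that $(g,F,K)$ and $(cg,\tilde F,\tilde K)$ are observationally equivalent.
\end{enumerate}
\end{theo}

Part (i) identifies every difference $g(z)-g(z')$, and hence all partial effects, in the units of $Y^*$. In part (ii) the factor $c$ may be negative. The theorem makes no statement about $p=p^*$.

We outline where the constant comes from. Suppose that $\tilde g=\psi(g)$, and integrate \eqref{equiv} against a complex weight $\nu$ in the variable $t=g(z)$. This gives $Ku=\tilde K\tilde u$ for $u=F*\nu$ and $\tilde u=\tilde F*\psi_\#\nu$. The truthful parts of the two sides can differ only by what the false reports contribute. Hence
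\begin{equation}\label{key}
\|qu-\tilde q\tilde u\|\le\theta\,\big(\|qu\|+\|\tilde q\tilde u\|\big),\qquad \theta=\frac{1-p}{p}.
\end{equation}
If $\psi'\ne1$, we look for weights such that $u$ and $\tilde u$ oscillate rapidly and at different frequencies. Their relative phase then runs through the circle. For $A,B\ge0$ we have $|Ae^{i\alpha}-B|\ge(A+B)|\sin(\alpha/2)|$, and so
\begin{equation}\label{circle}
\frac1{2\pi}\int_0^{2\pi}|Ae^{i\alpha}-B|\,d\alpha\ge\frac2\pi(A+B).
\end{equation}
This forces $\theta\ge2/\pi$, which is the same as $p\le p^*$. The difficulty is to find such weights when nothing is known about $F$ and $\psi$ is nonlinear. Part (ii) is proved by building error densities from long, nearly pure oscillations, for which \eqref{circle} is nearly an equality.

\begin{rem}[The Level]
The additive constant cannot be removed when $p<1$, even if errors are centered. Let $B$ be an independent Bernoulli variable with mean $1-p$. Truthful reporting of $g(Z)+U+bB$ gives the same data as reporting $g(Z)+U$ through the kernel $p\delta_s+(1-p)\delta_{s+b}$. Knowledge of $\Ex[Y^*|Z=z]$ at one point fixes the level.
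\end{rem}

For smooth errors we can say more. Call $F$ \emph{smooth} if it has a density $f$ all of whose derivatives are integrable. Call it \emph{analytic} if moreover $\|f^{(k)}\|\le C^{k+1}k!$ for some $C$ and all $k$. Call $K$ \emph{stable} if $\|Ku\|\ge\kappa\|u\|$ for some $\kappa>0$ and all absolutely continuous $u$.

\begin{theo}\label{thm:smooth}
Let two observationally equivalent structures satisfy Assumptions \ref{A:excl}--\ref{A:reg}.
\begin{enumerate}
\item[(i)] If $F,\tilde F$ are smooth and $K,\tilde K$ are stable, then $\tilde g=a+cg$ for constants $a$ and $c\neq0$.
\item[(ii)] If $F,\tilde F$ are analytic and both structures satisfy Assumption \ref{A:truth} with $p>1/2$, then $g-\tilde g$ is constant.
\end{enumerate}
\end{theo}

The bound $1/2$ in part (ii) is sharp. The kernel $(\delta_s+\delta_{-s})/2$ produces the same reports from $Y^*$ and $-Y^*$. Three examples illustrate the assumptions.

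\begin{example}[Rounding]
A respondent with true value $s$ rounds it with probability $1-q(s)$, by any rule that depends on $s$ and yields a rational number. Otherwise she answers correctly with probability at least $p$. Assumption \ref{A:truth} holds with $\cC=\mathbb Q$ if $q$ is uniformly continuous and bounded away from zero. Most answers may thus be rounded.
\end{example}

\begin{example}[Selective Nonresponse]
Let $Y=0$ be recorded when the outcome is missing, and let the response probability be $q(Y^*)$, with $q$ as above. Assumption \ref{A:truth} holds with $\cC=\{0\}$ if respondents answer correctly with probability at least $p$. Theorem \ref{thm:main} thus allows for nonignorable nonresponse and arbitrary misreporting at the same time.
\end{example}

\begin{example}[Distorted Reports]
Suppose that $K(\{h(s)\}|s)\ge p>1/2$ for an unknown strictly monotone function $h$. Then $\|Ku\|\ge p\|h_\#u\|-(1-p)\|u\|=(2p-1)\|u\|$, so $K$ is stable. For smooth errors, Theorem \ref{thm:smooth} (i) identifies $g$ up to location and scale without any separability.
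\end{example}

\section{Estimation and Asymptotic Properties}\label{sec:est}

In this section we consider the leading case $q=1$. We normalize $g(z_0)=0$ at a point $z_0\in\cZ$ and leave the location of $F$ free.

\subsection{A Sieve Moment Inequality Estimator}

For a bounded complex function $w$, let $u_w=\Ex[w(Z)F_{g(Z)}]$. Since $\|Ku_w-pu_w\|\le(1-p)\|u_w\|$, every $\varphi$ with $|\varphi|\le1$ satisfies
\begin{equation}\label{moment}
\Big|\Ex[w(Z)\varphi(Y)]-p\int\varphi\,du_w\Big|\le(1-p)\|u_w\|.
\end{equation}
These inequalities involve $g$ and $F$ but not $K$.

\begin{assA}\label{A:est}
(i) The sample $(Y_i,Z_i)$, $i\le n$, is i.i.d., and $\cZ$ is bounded. (ii) $K(\{s\}|s)\ge p$ for all $s$ and a known $p>p^*$. (iii) $g\in\mathcal G$, where $\mathcal G$ is a set of bounded, twice continuously differentiable functions that vanish at $z_0$, and $\mathcal G$ is compact in the supremum norm. (iv) $F\in\mathcal F$, where $\mathcal F$ is an $L^1$-compact set of densities.
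\end{assA}

Take countable dense subsets of the unit balls of the complex spaces $C(\overline\cZ)$ and $C_0(\R)$, and let $(w_k,\varphi_k)$, $k\ge1$, run through all pairs of their elements. For a candidate $(\phi,G)$ put $u_{n,k}=n^{-1}\sum_iw_k(Z_i)G_{\phi(Z_i)}$. In the manner of \citet{CHT}, we measure the violation of \eqref{moment} by
\[
\mathcal Q_n(\phi,G)=\sum_{k\le n}2^{-k}\Big(\Big|\frac1n\sum_{i=1}^nw_k(Z_i)\varphi_k(Y_i)-p\int\varphi_k\,du_{n,k}\Big|-(1-p)\|u_{n,k}\|\Big)_+ .
\]
Let $\Theta_n$ be increasing finite subsets of $\mathcal G\times\mathcal F$ with dense union. The estimator $(\widehat g,\widehat F)$ minimizes $\mathcal Q_n$ over $\Theta_n$.

\subsection{Consistency and a Lower Bound on the Rate}

\begin{theo}\label{thm:cons}
Under Assumptions \ref{A:excl}--\ref{A:reg} and \ref{A:est}, $\sup_{z\in\cZ}|\widehat g(z)-g(z)|\to0$ almost surely.
\end{theo}

We do not derive a rate for $\widehat g$. The next result shows that no estimator has a polynomial rate in general.

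\begin{theo}\label{thm:lower}
Let $Z$ be uniform on $(0,1)$, $g(z)=\beta z$ and $U\sim N(0,\sigma^2)$, and let Assumptions \ref{A:excl} and \ref{A:exo} hold. For every $p\in(0,1)$ there is $c_p>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup\ \PP\big(|\widehat\beta-\beta|\ge c_p/\log n\big)\ge\tfrac12 .
\]
The infimum is over all estimators based on $n$ i.i.d.\ observations. The supremum is over $(\beta,\sigma)\in[1,2]^2$ and all kernels with $K(\{s\}|s)\ge p$ for every $s$.
\end{theo}

The reason is that false reports can mimic a small rescaling of the outcome except in the tails and at high frequencies, where a normal error leaves almost no signal.

\section{Conclusion}\label{sec:concl}

With continuous regressors, an independent additive error and reports that depend only on the true outcome, a twice continuously differentiable regression function is identified up to a constant once the probability of a truthful report is bounded below by a number above $\pi/(\pi+2)$. No smaller constant has this property. The result needs neither monotone misreporting nor a separable regression function. We have not settled the boundary case $p=p^*$, the threshold for bounded errors with unrestricted false reports, or the optimal rates of estimation.

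\appendix

\section{Extension: Noisy Misreporting}\label{app:ext}

Exact reports may well be a minority. They still identify $g$ if the error is bounded and the other reports do not track the true value with unlimited precision.

\begin{assA}[Noisy Misreporting]\label{A:noisy}
$K(\cdot|s)=r(s)\delta_s+N(\cdot|s)$ for a Borel function $r$ and a nonnegative kernel $N$. For $s$ in any bounded interval, $r(s)$ is bounded away from zero and the measures $N(\cdot|s)$ form a relatively compact set in total variation.
\end{assA}

Assumption \ref{A:noisy} covers false reports of the form $h(Y^*)+v(Y^*)V$, where $V$ is independent noise with a density and the functions $h$, $v$ and $1/v$ are locally bounded. It also covers rounding to a grid, nonresponse, and mixtures of these mechanisms.

\begin{theo}\label{thm:noisy}
Let two observationally equivalent structures satisfy Assumptions \ref{A:excl}--\ref{A:reg} and \ref{A:noisy}, and let $F$ and $\tilde F$ have densities with bounded support. Then $g-\tilde g$ is constant.
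\end{theo}

\section{Proofs and Technical Results}\label{app:proofs}

We write $\hat u(\eta)=\int e^{-i\eta t}u(dt)$ and $D_c$ for the image of a measure under $t\mapsto ct$. Fix an even function $\Lambda\in C_c^\infty(-2,2)$ that equals one on $[-1,1]$. Let $P_\Omega$ be the convolution operator with multiplier $\Lambda(\eta/\Omega)$. Its norm does not depend on $\Omega$, and $\|(P_\Omega u)'\|\le C\Omega\|u\|$. The constant $C$ may change from line to line.

We repeatedly use that $F*\nu\ne0$ for every nonzero $\nu$ with compact support. This holds because $\hat\nu$ is entire and $\hat F$ does not vanish near zero. The analytic core of the paper is Proposition \ref{prop:core}, which is proved after the theorems.

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
By taking the union, we may use the same set $\cC$ for both structures. For $s\notin\cC$, the restriction of $K(\cdot|s)$ to $\R\setminus\cC$ is $pq(s)\delta_s$ plus a positive measure of mass at most $(1-p)q(s)$. Every $u$ without atoms therefore satisfies
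\begin{equation}\label{restrict}
\big\|(Ku)|_{\R\setminus\cC}-p\,qu\big\|\le(1-p)\|qu\|,
\end{equation}
and the same holds for $\tilde K$ and $\tilde q$. Hence \eqref{key} holds whenever $Ku=\tilde K\tilde u$ and $u,\tilde u$ have no atoms. Moreover, $p>p^*$ means $\theta<2/\pi$.

Suppose that $g-\tilde g$ is not constant. Since $\cZ$ is connected, some partial derivative $\partial_j(g-\tilde g)$ has no zero on an open box with closure in $\cZ$. After shrinking the box and possibly exchanging the structures, $\partial_jg$ has no zero there either. By Fubini's theorem, the box contains a segment in direction $j$ on which \eqref{equiv} holds almost everywhere. Parametrize it by $t=g(z)$, which ranges over an open interval $I$, and write $\tilde g(z)=\psi(t)$. Then $\psi\in C^2(I)$ and $\psi'\ne1$. For $\nu\in L^1(I)$, the measures $u=F*\nu$ and $\tilde u=\tilde F*\psi_\#\nu$ satisfy $Ku=\tilde K\tilde u$, and $u$ has no atoms. This contradicts Proposition \ref{prop:core}.
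\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
By rescaling the outcome we may assume $|g|\le1$. It suffices to achieve $KF_t=\tilde K\tilde F_{ct}$ for $|t|\le1$. Since $\theta=(1-p)/p>2/\pi$, we can fix $\rho\in(0,1)$ with $2/(\pi\rho)<\theta$. Below, $L$ is large and $C$ does not depend on $L$ or $j$.

\emph{Step 1: the error densities.} Let $S$, $V$, $V'$ be independent. Here $S$ has an infinitely differentiable density supported in $[0,1]$, and $V$ and $V'$ are uniform on $[0,2\pi]$ and $[0,2\pi|c|]$. For $j\ge1$ let $\phi_j$ be the density of $Lj^3+Lj^2S+V+V'$. It has three properties.
\begin{enumerate}
\item[(a)] If $h$ is continuous with period $2\pi$ or $2\pi|c|$, then $\int h\phi_j$ is the mean of $h$ over a period.
\item[(b)] $\|\phi_j^{(l)}\|\le C/(Lj^2)$ for $1\le l\le10$.
\item[(c)] For $|t|\le\max(1,|c|)$, the support of $\phi_j(\cdot-t)$ lies in $B_j=[Lj^3-Lj^2,Lj^3+2Lj^2]$. These intervals are disjoint.
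\end{enumerate}
Let $m_j$ be proportional to $j^{-8}$ with $\sum_jm_j=1$, and put
\[
f(y)=\sum_jm_j\phi_j(y)(1+\cos jy),\qquad \tilde f(y)=\sum_jm_j\phi_j(y)\big(1+\cos(jy/c)\big).
\]
These are infinitely differentiable probability densities with finite variances. By (a), the numbers $\mu_k=\int e^{iky}f(y)dy$ equal $m_{|k|}/2$ for integers $k\ne0$, and $\mu_0=1$.

\emph{Step 2: cancelling the main term.} Write $d_j(y)=e^{ijy}-e^{ijy/c}=|d_j(y)|e^{i\alpha_j(y)}$. Let $\Pi(x)=\sum_{k\in\mathbb Z}\rho^{|k|}e^{ikx}>0$ be the Poisson kernel. For $s\in B_j$ define
\begin{align*}
R_0(y|s)&=(2\rho)^{-1}\phi_j(y)|d_j(y)|\,\Pi\big(js+\pi-\alpha_j(y)\big),\\
\tilde R_0(y|s)&=(2\rho)^{-1}\phi_j(y)|d_j(y)|\,\Pi\big(js/c-\alpha_j(y)\big),
\end{align*}
and set both to zero for all other $s$. By (a) and (c), for $|t|\le1$,
\begin{align*}
\int R_0(y|s)f(s-t)\,ds&=\sum_j\frac{m_j\phi_j(y)|d_j(y)|}{2\rho}\big(1-\rho\cos(\alpha_j(y)-jt)\big),\\
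\int\tilde R_0(y|s)\tilde f(s-ct)\,ds&=\sum_j\frac{m_j\phi_j(y)|d_j(y)|}{2\rho}\big(1+\rho\cos(\alpha_j(y)-jt)\big).
\end{align*}
Also $|d_j|\cos(\alpha_j-jt)=\cos(jy-jt)-\cos(jy/c-jt)$. Hence the density of $F_t+R_0F_t-\tilde F_{ct}-\tilde R_0\tilde F_{ct}$ is
\begin{align*}
e(y,t)=\sum_jm_j\Big\{&[\phi_j(y-t)-\phi_j(y)]\big(1+\cos(jy-jt)\big)\\
&-[\phi_j(y-ct)-\phi_j(y)]\big(1+\cos(jy/c-jt)\big)\Big\}.
\end{align*}

\emph{Step 3: cancelling the remainder.} Multiply this series by a smooth function of $t$ that equals one on $[-1,1]$ and has compact support in $(-\pi,\pi)$. Expanding in $t$ gives $e(y,t)=\sum_ke_k(y)e^{ikt}$ for $|t|\le1$. By (b), each square bracket times the cutoff has $t$-derivatives up to order ten with $L^1(dy)$ norm at most $C/(Lj^2)$. The trigonometric factors shift the frequency by $0$ or $\pm j$. Thus
\[
\|e_k\|\le C\sum_j\frac{m_j}{Lj^2}\sum_{l\in\{0,j,-j\}}(1+|k-l|)^{-10}.
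\]
For $|l|\le j$ we have $1/\mu_k\le Cj^8(1+|k-l|)^8$. So $\bar a=\sum_k|e_k|/\mu_k$ satisfies $\|\bar a\|\le C/L$. The real kernel $a(y|s)=\sum_ke_k(y)e^{iks}/\mu_k$ obeys $|a(y|s)|\le\bar a(y)$ and $\int a(y|s)f(s-t)ds=e(y,t)$. (Set $a=\bar a=0$ on the null set where the series for $\bar a$ diverges.) The nonnegative kernels $R=R_0+\bar a-a$ and $\tilde R=\tilde R_0+\bar a$ therefore satisfy
\begin{equation}\label{match}
F_t+RF_t=\tilde F_{ct}+\tilde R\tilde F_{ct}\qquad\text{for }|t|\le1 .
\end{equation}

\emph{Step 4: the mass of the false reports.} On the two-dimensional torus define
\[
\Phi_x(\omega,\omega')=|e^{i\omega}-e^{i\omega'}|\;\Pi\big(x-\arg(e^{i\omega}-e^{i\omega'})\big).
\]
These functions form a compact set of continuous functions. Rotating both coordinates shows that each has mean $4/\pi$. For $s\in B_j$, the masses of $R_0(\cdot|s)$ and $\tilde R_0(\cdot|s)$ have the form $(2\rho)^{-1}\int\Phi_x(jy,jy/c)\phi_j(y)dy$. For integers $(k,l)\ne(0,0)$, property (b) and the irrationality of $c$ give
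\[
\Big|\int e^{ij(k+l/c)y}\phi_j(y)\,dy\Big|\le\frac{C}{L|k+l/c|}.
\]
By approximation with trigonometric polynomials, the masses converge to $2/(\pi\rho)$ as $L\to\infty$, uniformly in $j$ and $s\in B_j$. For large $L$, both $R(\cdot|s)$ and $\tilde R(\cdot|s)$ thus have mass at most $\theta$ for all $s$.

Since $p\theta=1-p$, we obtain a Markov kernel by setting
\[
K(\cdot|s)=p\delta_s+pR(\cdot|s)+\big(1-p-p\|R(\cdot|s)\|\big)\delta_0 ,
\]
and likewise $\tilde K$. By \eqref{match}, $KF_t$ and $\tilde K\tilde F_{ct}$ have the same absolutely continuous part. Both are probability measures, so their atoms at zero agree as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Part (i). Since $F$ and $\tilde F$ have densities, both sides of \eqref{equiv} are norm continuous in $z$, and \eqref{equiv} holds for all $z$. By stability, the norms of $\sum_ic_iF_{g(z_i)}$ and $\sum_ic_i\tilde F_{\tilde g(z_i)}$ are within a constant factor of each other. In particular, $g(z)=g(z')$ if and only if $\tilde g(z)=\tilde g(z')$. If $g$ is constant we are done. Otherwise $\tilde g=\psi\circ g$ for a bijection $\psi$ between two intervals, and $F_t\mapsto\tilde F_{\psi(t)}$ extends to a bounded linear map on the closed span of these $F_t$.

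It follows that $t\mapsto\tilde F_{\psi(t)}$ is norm continuous, and infinitely differentiable in the interior. So $\psi$ is continuous. Taking the Fourier transform at a small $\eta\ne0$ shows that $e^{-i\eta\psi(t)}$, and hence $\psi$, is infinitely differentiable in the interior. The same holds for $\psi^{-1}$, so $\psi'$ does not vanish. By Lemma \ref{lem:contract}, $\psi$ is affine.

Part (ii). By \eqref{restrict}, $\|Ku\|\ge(2p-1)q_0\|u\|$ for absolutely continuous $u$. Both kernels are thus stable, and $\tilde g=a+cg$ by part (i). If $g$ is not constant, \eqref{key} holds with $\theta<1$ and $\psi(t)=a+ct$ for all integrable $\nu$ on an open interval. Lemma \ref{lem:analytic} gives $c=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Define $\mathcal Q$ like $\mathcal Q_n$, with expectations in place of sample means and the sum taken over all $k$. Because $\mathcal F$ is compact in $L^1$, the maps $(\phi,G)\mapsto G_{\phi(z)}\in L^1$ are equicontinuous, uniformly in $z$. The strong law of large numbers in the separable space $L^1$ and compactness of $\mathcal G\times\mathcal F$ now show that $\mathcal Q$ is continuous and that $\sup|\mathcal Q_n-\mathcal Q|\to0$ almost surely. By \eqref{moment}, $\mathcal Q(g,F)=0$. Every limit point of $(\widehat g,\widehat F)$ is therefore a zero of $\mathcal Q$.

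Let $\mathcal Q(\phi,G)=0$ and put $\tilde u_w=\Ex[w(Z)G_{\phi(Z)}]$. By density and homogeneity, $\|Ku_w-p\tilde u_w\|\le(1-p)\|\tilde u_w\|$ for all $w\in C(\overline\cZ)$. Combining this with the same inequality for $u_w$ gives \eqref{key}, with $q=\tilde q=1$, for
\[
u=\int F_{g(z)}\,\mu(dz),\qquad\tilde u=\int G_{\phi(z)}\,\mu(dz),
\]
where $\mu$ is $w$ times the distribution of $Z$. Such $\mu$ are norm dense among the absolutely continuous measures on $\cZ$. By mollification and norm continuity of the integrands, \eqref{key} extends to all $\mu$ with compact support in $\cZ$, including measures on segments. As in the proof of Theorem \ref{thm:main} (i), Proposition \ref{prop:core} shows that $g-\phi$ is constant. Both functions vanish at $z_0$, so $\phi=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Compare $(\beta,\sigma)=(1,1)$ with $(\beta,\sigma)=(c,c)$, where $c=1+\epsilon$. With $F=N(0,1)$, the latent distributions at $Z=t$ are $F_t$ and $D_cF_t$. Define the signed kernel
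\[
A(\cdot|s)=\mathbf 1\{|s|\le\Omega\}\,P_\Omega(\delta_{cs}-\delta_s).
\]
Then $\|A(\cdot|s)\|\le C\epsilon\Omega^2$. For $t\in(0,1)$,
\[
\|AF_t-(D_cF_t-F_t)\|\le CF_t(|s|>\Omega)+\|(\mathrm{id}-P_\Omega)F_t\|+\|(\mathrm{id}-P_\Omega)D_cF_t\|\le Ce^{-\Omega^2/8}.
\]
For the last two terms we used translation invariance and the bound $\|h\|\le C(\|\hat h\|_{L^2}+\|\hat h'\|_{L^2})$. Take $\Omega^2=16\log n$ and $\epsilon=2c_p/\log n$, with $c_p$ so small that $\|A(\cdot|s)\|\le(1-p)/p$.

Let $A^\pm$ be the positive and negative parts of $A$. Put $K(\cdot|s)=p\delta_s+pA^+(\cdot|s)$ and $\tilde K(\cdot|cs)=p\delta_{cs}+pA^-(\cdot|s)$, and place the remaining mass at zero. The absolutely continuous parts of $KF_t$ and $\tilde KD_cF_t$ differ by at most $Cn^{-2}$ in norm, and hence so do their atoms. The total variation distance between the two distributions of the sample tends to zero, while the slopes differ by $2c_p/\log n$. The claim follows.
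\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
As in the proof of Theorem \ref{thm:smooth}, \eqref{equiv} holds for all $z$. For a closed space $E$ of measures, let $e(E)$ be the infimum of all $y$ such that the restriction $u\mapsto u|_{(y,\infty)}$ is a compact operator on $E$. This number does not change if $E$ is replaced by a closed subspace of finite codimension.

For a compact interval $J$ of positive length, let $E_J$ be the closed span of $\{F_t:t\in J\}$. It is infinite dimensional, and its elements are supported in $J+\operatorname{supp}F$. So $e(E_J)$ lies in the convex hull of that set. By translation, $e(E_{[t,t+h]})=t+\epsilon(h)$, where $\epsilon$ is nondecreasing and has a finite limit $\epsilon_0$ as $h\downarrow0$.

On $E_J$, the operator $N$ is compact, because approximating $N(\cdot|s)$ by a finite net approximates $N$ in norm by operators of finite rank. Multiplication by $r$ is bounded below. A compact perturbation of such an operator has closed range and finite dimensional kernel \citep[Theorem IV.5.26]{Kato}. So $K$ is bounded below on a closed subspace $E'\subset E_J$ of finite codimension. Restriction to $(y,\infty)$ is compact on $KE'$ if and only if it is compact on $rE'$, and this holds if and only if it is compact on $E'$. Hence $e(KE_J)=e(E_J)$.

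For a closed ball $B\subset\cZ$, let $V_B$ be the closed span of the observed distributions $KF_{g(z)}$, $z\in B$. It is one dimensional if $g$ is constant on $B$. Otherwise it is the infinite dimensional space $KE_{g(B)}$. Therefore $g$ and $\tilde g$ are locally constant on the same open set $\cZ_0$. For $z\notin\cZ_0$, letting $B$ shrink to its center $z$ gives
\[
g(z)+\epsilon_0=\lim e(V_B)=\tilde g(z)+\tilde\epsilon_0 .
\]
So the continuous function $g-\tilde g$ takes only countably many values on the connected set $\cZ$, and it is constant.
\end{proof}

In the remaining results, $F$ and $\tilde F$ are probability measures, $I$ is an open interval, and $q,\tilde q:\R\to[q_0,1]$ are uniformly continuous with $q_0>0$. For a probability measure $G$ and $\Omega\in\{1,2,4,\dots\}$ we put
\[
\Delta_\Omega=P_{2\Omega}-P_\Omega,\qquad b(\Omega)=\|\Delta_\Omega F\|+\|\Delta_\Omega G\|,\qquad \cN(\nu)=\|F*\nu\|+\|G*\nu\| .
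\]
The sequence $b$ is bounded, and the multiplier of $\Delta_\Omega$ is supported in $\Omega\le|\eta|\le4\Omega$. If $\sum_\Omega b(\Omega)<\infty$, then $F=P_1F+\sum_\Omega\Delta_\Omega F$ has a density $f$, and Bernstein's inequality gives
\begin{equation}\label{bern}
\|f^{(k)}\|\le C2^k+\sum_\Omega(4\Omega)^kb(\Omega)
\end{equation}
whenever the right side is finite. The same holds for $G$. Finally, $\gamma_\sigma$ is the $N(0,\sigma^2)$ density and $\nu_{\sigma,\xi}(t)=e^{i\xi t}\gamma_\sigma(t)$.

\begin{prop}\label{prop:core}
Let $\psi\in C^2(I)$ and $0\le\theta<2/\pi$. Suppose that the inequality in \eqref{key} holds for $u=F*\nu$ and $\tilde u=\tilde F*\psi_\#\nu$ whenever $\nu\in L^1(I)$ and $\tilde u$ has no atoms. Then $\psi'=1$ on $I$.
\end{prop}

\begin{proof}
\emph{Step 1: reductions.} The function $\psi$ is not constant on any subinterval. Otherwise a nonzero $\nu$ with compact support in that subinterval and total mass zero would give $\tilde u=0\ne u$, contrary to \eqref{key}. If the conclusion fails, we can therefore shrink $I$ so that $\psi'\notin\{0,1\}$ on $I$. Then $\tilde u$ is absolutely continuous, and \eqref{key} holds for all $\nu\in L^1(I)$. By the triangle inequality,
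\begin{equation}\label{compare}
C_0^{-1}\|u\|\le\|\tilde u\|\le C_0\|u\|,\qquad C_0=\frac{1+\theta}{(1-\theta)q_0}.
\end{equation}
This extends to finitely supported $\nu$. For the upper bound, mollify $\nu$. This does not increase $\|u\|$, and $\|\tilde u\|$ is lower semicontinuous under weak convergence. For the lower bound, mollify $\psi_\#\nu$ instead.

Choose $t_0\in I$ and put $c=\psi'(t_0)$. If $\psi$ is not affine, choose $t_0$ so that $c$ is irrational. After translating $F$ and $\tilde F$, we may assume $t_0=0$ and $\psi(0)=0$. Let $G=D_{1/c}\tilde F$. For $\nu$ defined on $\R$, write $\nu^I$ for its restriction to $I$.

\emph{Step 2: $\psi(t)=ct$ with $c\ne1$.} If $b(\Omega)\le Ce^{-\epsilon\Omega}$ for some $\epsilon>0$, then $F$ and $\tilde F$ are analytic by \eqref{bern}, which contradicts Lemma \ref{lem:analytic}. So $|\log b(\Omega)|=o(\Omega)$ along a sequence. Lemma \ref{lem:packet} with $\lambda=1/2$ provides $\nu=\nu_{\sigma,\xi}$ with $\sigma^2\le1/\Omega$ and $\cN(\nu)\ge e^{-o(\Omega)}$. Since $\|\nu-\nu^I\|$ is exponentially small in $\Omega$, it is $o(\cN(\nu))$.

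Put $u=F*\nu^I$ and $\tilde u=D_c(G*\nu^I)$. Then $\|u\|+\|\tilde u\|=(1+o(1))\cN(\nu)$. Since $\tau_aD_c=D_c\tau_{a/c}$, Lemma \ref{lem:packet} gives, for $a=O(1/\Omega)$,
\[
\tau_au=e^{-i\xi a}u+o(\cN(\nu)),\qquad\tau_a\tilde u=e^{-i\xi a/c}\tilde u+o(\cN(\nu)).
\]
The choice $a=\alpha/(\xi(1/c-1))$ produces any relative phase $\alpha$. By Lemma \ref{lem:phase}, this contradicts \eqref{key}.

\emph{Step 3: $\psi$ is not affine.} Let $\beta=\liminf_{\Omega\to\infty}\log(1/b(\Omega))/\log\Omega\in[0,\infty]$. If $\beta=\infty$, then $F$ is smooth by \eqref{bern}, and \eqref{compare} contradicts Lemma \ref{lem:contract}. So $\beta<\infty$. Put $\epsilon=1/10$. For all dyadic $\Omega$,
\begin{equation}\label{tail}
\|(\mathrm{id}-P_\Omega)G\|\le C\Omega^{-\beta+\epsilon}.
\end{equation}
This is trivial if $\beta\le\epsilon$, and otherwise it follows by summing $b(2^j\Omega)\le C(2^j\Omega)^{-\beta+\epsilon}$ over $j\ge0$. Along a sequence we also have $b(\Omega)\ge\Omega^{-\beta-\epsilon}$. Lemma \ref{lem:packet} with $\lambda=3/4$ then provides $\nu=\nu_{\sigma,\xi}$ with
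\begin{equation}\label{signal}
\sigma\le\Omega^{-3/4},\qquad\cN:=\cN(\nu)\ge C^{-1}\Omega^{-\beta-\epsilon-1/4}.
\end{equation}

Let $\chi$ be the inverse of $\psi/c$. Shrink $I$ around zero so that, on the domain of $\chi$, we have $|\chi'(s)-1|\le C|s|$ and $|\chi(s)-s|\le\min(Cs^2,|s|/2)$. Put $e=(\psi/c)_\#\nu^I-\nu$. On the domain of $\chi$, the density of $e$ is $\nu(\chi(s))\chi'(s)-\nu(s)$. By the mean value theorem it is bounded in modulus by
\[
C\big(|s|+\xi s^2+|s|^3/\sigma^2\big)\gamma_\sigma(s/2).
\]
Outside this domain only a Gaussian tail remains. Hence
\begin{equation}\label{err}
\|e\|\le C(\sigma+\xi\sigma^2)\le C\Omega^{-1/2}.
\end{equation}
The measures generated by $\nu^I$ are
\[
u=F*\nu+o(\cN),\qquad\tilde u=D_cv,\qquad\text{where }v=G*\nu+G*e .
\]

The term $G*e$ need not be small compared with $\cN$, but we show that it is almost invariant under shifts $a=O(1/\Omega)$. By \eqref{compare}, $\|G*e\|\le\|\tilde u\|+\|G*\nu\|\le C\cN$. Take a dyadic $\Omega'$ of order $\Omega/\log\Omega$. The low frequencies satisfy
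\[
\|(\tau_a-\mathrm{id})P_{\Omega'}(G*e)\|\le C|a|\Omega'\|G*e\|=o(\cN).
\]
By \eqref{tail}, \eqref{err} and \eqref{signal}, the high frequencies satisfy
\[
\|(\mathrm{id}-P_{\Omega'})(G*e)\|\le C(\log\Omega)^\beta\,\Omega^{-\beta+\epsilon-1/2}=o(\cN),
\]
because $2\epsilon<1/4$. Together with Lemma \ref{lem:packet}, this gives
\begin{equation}\label{shift}
\tau_av=e^{-i\xi a}\,G*\nu+G*e+o(\cN)\qquad\text{for }a=O(1/\Omega).
\end{equation}

With $a=\pi/\xi$, \eqref{shift} yields $2\,G*\nu=v-\tau_av+o(\cN)$. So $\|G*\nu\|\le\|\tilde u\|+o(\cN)$, and $\|u\|+\|\tilde u\|\ge(1-o(1))\cN$. Next fix an integer $m$ and let $a=2\pi mc/\xi$. Applying \eqref{shift} to $a/c$, and Lemma \ref{lem:packet} to $u$, we obtain
\[
\tau_a\tilde u=\tilde u+o(\cN),\qquad\tau_au=e^{-2\pi imc}u+o(\cN).
\]
Since $c$ is irrational, these phases are dense in the circle. Lemma \ref{lem:phase} again contradicts \eqref{key}.
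\end{proof}

\begin{lem}\label{lem:contract}
Let $F$ be smooth, and let $\psi\in C^1(I)$ have a nonvanishing derivative. If $u=F*\nu$ and $\tilde u=\tilde F*\psi_\#\nu$ satisfy $C_0^{-1}\|u\|\le\|\tilde u\|\le C_0\|u\|$ for some $C_0$ and all finitely supported $\nu$ on $I$, then $\psi$ is affine.
\end{lem}

\begin{proof}
Otherwise $0<\psi'(t_1)/\psi'(t_0)<1$ for some $t_0,t_1\in I$. Near $t_0$ define
\[
\chi(t)=\psi^{-1}\big(\psi(t+t_1-t_0)-\psi(t_1)+\psi(t_0)\big).
\]
Then $\chi(t_0)=t_0$, and $0<\chi'\le\lambda<1$ on a small interval $J$ centered at $t_0$. For finitely supported $\nu$ on $J$, the measure $\psi_\#\tau_{t_1-t_0}\nu$ is a translate of $\psi_\#\chi_\#\nu$. Translation invariance of the norm gives
\[
\|F*\nu\|\le C_0\|\tilde F*\psi_\#\tau_{t_1-t_0}\nu\|=C_0\|\tilde F*\psi_\#\chi_\#\nu\|\le C_0^2\|F*\chi_\#\nu\| .
\]
Fix $k$ with $C_0^2\lambda^k<1$, and fix $k+1$ distinct points of $J$. Let $\chi^m$ be the $m$th iterate of $\chi$. For each $m$ there is a measure $\nu_m$ of norm one on these points such that $\chi^m_\#\nu_m$ annihilates all polynomials of degree less than $k$. Taylor's formula for $t\mapsto F_t$ at $t_0$ yields
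\[
\|F*\nu_m\|\le C_0^{2m}\|F*\chi^m_\#\nu_m\|\le C_0^{2m}(\lambda^m|J|)^k\|f^{(k)}\|\to0 .
\]
A limit point $\nu$ of the $\nu_m$ has norm one and satisfies $F*\nu=0$, which is impossible.
\end{proof}

\begin{lem}\label{lem:analytic}
Let $F$ and $\tilde F$ be analytic and $\psi(t)=a+ct$. If the inequality in \eqref{key} holds with $\theta<1$ for $u=F*\nu$, $\tilde u=\tilde F*\psi_\#\nu$ and all $\nu\in L^1(I)$, then $c=1$.
\end{lem}

\begin{proof}
The curve $t\mapsto(F_t,\tilde F_{\psi(t)})$ is real analytic on $\R$ with values in $L^1\times L^1$. A bounded linear functional that vanishes on all pairs $(u,\tilde u)$ vanishes on this curve for $t\in I$, and hence for all $t$. By the Hahn--Banach theorem, the whole curve lies in the closure of the linear space of these pairs, and so it satisfies \eqref{key}. If $c\ne1$, the distance between $t$ and $\psi(t)$ tends to infinity as $t\to\infty$. Then $\|qF_t-\tilde q\tilde F_{\psi(t)}\|=\|qF_t\|+\|\tilde q\tilde F_{\psi(t)}\|+o(1)$. Since $q,\tilde q\ge q_0$, this contradicts $\theta<1$.
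\end{proof}

\begin{lem}\label{lem:packet}
Let $\lambda\in(0,1)$, and suppose that $|\log b(\Omega)|=o(\Omega^{2-2\lambda})$ along a sequence $\Omega\to\infty$. Along this sequence there are $\xi\in[\Omega/2,5\Omega]$ and $0<\sigma\le\Omega^{-\lambda}$ such that $\nu=\nu_{\sigma,\xi}$ satisfies $\cN(\nu)\ge C^{-1}\Omega^{\lambda-1}b(\Omega)$ and, for every fixed $A$,
\[
\sup_{|a|\le A/\Omega}\cN\big(\tau_a\nu-e^{-i\xi a}\nu\big)=o(\cN(\nu)).
\]
\end{lem}

\begin{proof}
Put $\sigma_*=\Omega^{-\lambda}$, and choose $\zeta\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\zeta(\cdot-k)=1$. We have
\[
\zeta(\sigma_*\eta-k)=\Big[\zeta(\sigma_*\eta-k)\,e^{(\sigma_*\eta-k)^2/2}\Big]\;\hat\nu_{\sigma_*,k/\sigma_*}(\eta).
\]
The bracket is the Fourier transform of a function whose $L^1$ norm does not depend on $k$ or $\sigma_*$. At most $C\Omega\sigma_*$ of these multipliers meet the support of the multiplier of $\Delta_\Omega$. For large $\Omega$, all of them have $|k|/\sigma_*\in[\Omega/2,5\Omega]$. So for one such frequency $\xi$,
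\[
b(\Omega)\le C\Omega\sigma_*\,\cN(\nu_{\sigma_*,\xi}).
\]
Since $F$ and $G$ are real, we may take $\xi>0$.

Write $n(\sigma)=\cN(\nu_{\sigma,\xi})$, with $\nu_{0,\xi}=\delta_0$ and $n(0)=2$. The identity $\nu_{\sigma,\xi}*\nu_{\sigma',\xi}=\nu_{\sqrt{\sigma^2+\sigma'^2},\xi}$ shows that $n$ is nonincreasing. Let $L$ be the least positive integer with $2^{1-L}\le n(\sigma_*)$, and put $h=\sigma_*/\sqrt L$. Then $L=O(\log\Omega+|\log b(\Omega)|)=o(\Omega^2\sigma_*^2)$, and so $\Omega h\to\infty$.

For some $l\in\{1,\dots,L\}$ we have $n(h\sqrt l)\ge\frac12n(h\sqrt{l-1})$, since otherwise $n(\sigma_*)<2^{1-L}$. Take $\sigma=h\sqrt l$. Then $\cN(\nu)\ge n(\sigma_*)$, which is the first claim. Moreover,
\[
\|\tau_a\nu_{h,\xi}-e^{-i\xi a}\nu_{h,\xi}\|=\|\tau_a\gamma_h-\gamma_h\|\le|a|/h .
\]
Since $\nu=\nu_{h,\xi}*\nu_{h\sqrt{l-1},\xi}$, we conclude that
\[
\cN(\tau_a\nu-e^{-i\xi a}\nu)\le\frac{|a|}h\,n(h\sqrt{l-1})\le\frac{2A}{\Omega h}\,\cN(\nu).\qedhere
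\]
\end{proof}

\begin{lem}\label{lem:phase}
Let $u_n,\tilde u_n$ be complex measures with $N_n=\|u_n\|+\|\tilde u_n\|>0$. Suppose that for each $\alpha$ in a dense subset of $[0,2\pi]$ there are $a_n\to0$ and complex numbers $\omega_n$ of modulus one such that
\[
\|\tau_{a_n}u_n-e^{i\alpha}\omega_nu_n\|+\|\tau_{a_n}\tilde u_n-\omega_n\tilde u_n\|=o(N_n).
\]
Then $\|qu_n-\tilde q\tilde u_n\|\ge(2/\pi-o(1))\big(\|qu_n\|+\|\tilde q\tilde u_n\|\big)$.
\end{lem}

\begin{proof}
Translate $qu_n-\tilde q\tilde u_n$ by $a_n$. By the hypothesis and the uniform continuity of $q$ and $\tilde q$,
\[
\|qu_n-\tilde q\tilde u_n\|=\|e^{i\alpha}qu_n-\tilde q\tilde u_n\|+o(N_n).
\]
The norm on the right is Lipschitz in $\alpha$ with constant $N_n$, so this identity holds uniformly over $\alpha\in[0,2\pi]$. Average over $\alpha$ and apply \eqref{circle} pointwise to the densities of $qu_n$ and $\tilde q\tilde u_n$ with respect to a dominating measure. The average is at least $(2/\pi)(\|qu_n\|+\|\tilde q\tilde u_n\|)$. The claim follows because $\|qu_n\|+\|\tilde q\tilde u_n\|\ge q_0N_n$.
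\end{proof}

\end{document}
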